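\documentclass[12pt,draftcls,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Price of Independent Amplitude and Phase for Equiprobable Constellations at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many equiprobable points a constellation with independent amplitude and phase needs to come within $\eps$ nats of the capacity of the complex Gaussian channel. The results are asymptotic: $\eps\to0$ and $L=\log(1/\eps)=o(\sqrt S)$, where $S$ is the signal-to-noise ratio. The least size is asymptotic to $\Psi S\sqrt L/(2\sqrt2\,\eps)$, where $\Psi\in(0.171,0.283)$ is defined by a one-dimensional variational problem. Product amplitude phase shift keying (product-APSK) attains it. The best non-uniform quadrature amplitude modulation (QAM) needs asymptotically $4\Psi^2S/(\eps^2L)$ equiprobable points, while an unrestricted constellation needs $\Theta(S/\eps)$. For a union of a fixed number $z\ge2$ of amplitude--phase products, the least size is asymptotic to $\Psi S\sqrt{L_z}/(2\eps)$, where $L_z$ is the $z$-fold logarithm of $1/\eps$. To reach the order $S/\eps$, $\log^*(1/\eps)+O(1)$ products are necessary and sufficient.
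\end{abstract}

\section{Introduction}

Write the input of a complex additive white Gaussian noise (AWGN) channel as $X=X_{||}\exp(jX_\angle)$, and the output as $Y=Y_{||}\exp(jY_\angle)$. For independent $X_{||}$ and $X_\angle$, Xie, Wang and Yang~\cite{XWY}, building on Goebel \textit{et al.}~\cite{Goebel}, split the mutual information as
\begin{equation}\label{eq:xwy}
I(X;Y)=I(X_{||};Y)+I(X_\angle;Y)+I(X_{||};X_\angle|Y).
\end{equation}
Their application is product-APSK, in which $K$ equiprobable rings carry the same $N$ equally spaced phases. A demapper that gives up the last term of (\ref{eq:xwy}) handles $K+N$ hypotheses in place of $KN$. They put the rings at Rayleigh quantiles, take $N=4K$ when the size is an even power of two, and observe numerically a gain over square QAM.

This leaves open how small a constellation with independent amplitude and phase can be for a given gap to capacity, and how much the independence costs. Sun and van Tilborg~\cite{Sun} proved that equiprobable real constellations can approach capacity. Abbe and Barron~\cite{AB} showed that $m$ equiprobable levels achieve a gap $O(S/m)$ at signal-to-noise ratio (SNR) $S$, so $O(S^2/\eps^2)$ complex points suffice for a gap $\eps$. M\'eric~\cite{Meric} proved that product-APSK approaches capacity, and asked at what speed. More recently, Shao \textit{et al.}~\cite{Shao} designed APSK whose gap is bounded independently of the SNR. When arbitrary probabilities are allowed the problem is different: the gap decays exponentially~\cite{WV}, and for small $\eps$ the number of levels per real dimension has order $\sqrt S\log(1/\eps)$~\cite{MWY}. We know of no earlier lower bound that captures the cost of the product structure.

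In this correspondence, we answer both questions for equiprobable inputs in the regime
\begin{equation}\label{eq:regime}
\eps\to0,\qquad L\triangleq\log(1/\eps)=o(\sqrt S).
\end{equation}
This is a high-SNR regime, and it includes $\eps=S^{-c}$ for every $c>0$. Table~\ref{tab} lists the results. There $L_1=L$ and $L_{i+1}=\log L_i$, and $\Psi$ is the constant defined in (\ref{eq:Psi}).

\begin{table}[ht]
\centering
\caption{Least number of equiprobable points for a gap $\eps$ under (\ref{eq:regime}). The first four entries are exact up to a factor $1+o(1)$.}\label{tab}
\begin{tabular}{ll}
\hline
Non-uniform QAM (Cartesian product) & $4\Psi^2S/(\eps^2L)$\\
Product-APSK with $N=4K$, best radii & $\Psi^2S/(\eps^2L)$\\
Any amplitude--phase product & $\Psi S\sqrt{L}/(2\sqrt2\,\eps)$\\
Union of $z$ such products, $z\ge2$ fixed & $\Psi S\sqrt{L_z}/(2\eps)$\\
Any constellation & $\Theta(S/\eps)$\\
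\hline
\end{tabular}
\end{table}

Thus the design of~\cite{XWY} can be improved from roughly $S/\eps^2$ points to $S\sqrt L/\eps$, and no further while amplitude and phase stay independent. The reason is that two different parts of the plane constrain a product. The number of phases is dictated by the annulus where the Gaussian tail probability is $\sqrt\eps$. Every ring then has probability $N/M$, where $M$ is the size, and such rings must still resolve the tail of probability $\eps$. A second product with fewer phases can take over the tail, but the same conflict recurs there on a logarithmic scale.

Several tools are borrowed. The amplitude converse uses the bound on $h(Y_{||}|X_{||})$ from~\cite{XWY}. The dimension count in the phase converse is the rank argument for trigonometric moments used in~\cite{MWY}. The construction uses local moment matching, as in~\cite{MWY}, with the equal-weight quadratures of Peled~\cite{Peled}. For peak-limited channels, the cost of discretizing the phase was studied in~\cite{Hul,Grid}, and~\cite{Grid} bounds it ring by ring with a $\chi^2$ divergence, as we do.

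Section~\ref{sec:gap} decomposes the gap and states the theorems. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives the constructions. Section~\ref{sec:comp} treats QAM and the design of~\cite{XWY}, and Section~\ref{sec:con} concludes.

Logarithms are natural, $j=\sqrt{-1}$, and $\log^*(1/\eps)$ is the least $i$ with $L_i\le1$. Limits are taken along any sequence $(S,\eps)$ satisfying (\ref{eq:regime}), and inequalities are asserted far enough along it. We write $x\sim y$ for $x/y\to1$. The letters $c,C$ denote positive constants independent of $S$ and $\eps$. For nonnegative densities, not necessarily normalized, $D(p\|q)=\int[p\log(p/q)-p+q]$. This divergence is at least $\int(\sqrt p-\sqrt q)^2$. By the log-sum inequality it is subadditive in the pair $(p,q)$ and does not increase under a channel.

\section{Polar Decomposition of the Gap to Capacity}\label{sec:gap}

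Consider $Y=X+W$, with $W=W_I+jW_Q$ distributed as $\mathrm{CN}(0,1)$ and $\E|X|^2\le S$. A \emph{constellation} of size $M$ is a multiset of $M$ points, on which $X$ is uniform. A \emph{product} is a multiset $\{re^{j\theta}:r\in\mathcal A,\theta\in\mathcal P\}$, where $\mathcal A$ and $\mathcal P$ are arbitrary multisets of $K$ radii and $N$ phases. Each element of $\mathcal A$ gives one \emph{ring}. A constellation of distinct nonzero points has independent amplitude and phase exactly when it is a product. A product with equally spaced phases is a \emph{product-APSK}. Unions are multiset unions. Repeated points only strengthen the lower bounds, and in the constructions they can be removed by a small perturbation of the radii.

Let $G$ be the density of $\mathrm{CN}(0,1+S)$, and let
\[
f(r)=\frac{2r}{S}e^{-r^2/S},\qquad g(r)=\frac{2r}{1+S}e^{-r^2/(1+S)}
\]
be the amplitude densities of the Gaussian input and of its output. The gap $\Delta=\log(1+S)-I(X;Y)$ satisfies
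\begin{equation}\label{eq:gap}
\Delta=D(p_Y\|G)+\frac{S-\E|X|^2}{1+S}\ \ge\ D(p_Y\|G)\ \ge\ A\triangleq D(p_{Y_{||}}\|g).
\end{equation}
Let $\varphi_N(r)$ be the value of $\log2\pi-h(Y_\angle|Y_{||})$ for an $N$-PSK input of radius $r$. Suppose that $\E|X|^2=S$ and that the constellation is a union of PSK rings. Let $B$ be the mean of $\varphi_N(r)$ over the transmitted ring. Conditioning on the ring gives
\begin{equation}\label{eq:AB}
\Delta=A+\log2\pi-h(Y_\angle|Y_{||})\le A+B .
\end{equation}
For product-APSK, (\ref{eq:xwy}), the equality in (\ref{eq:AB}) and the chain rule for $I(X_{||};Y)$ give
\begin{equation}\label{eq:three}
\log(1+S)-I(X_{||};Y_{||})-I(X_\angle;Y)
=\underbrace{A}_{\text{Amplitude term}}+\underbrace{B}_{\text{Phase term}}+\underbrace{I(X_{||};X_\angle|Y)}_{\text{Cross term}} .
\end{equation}
The left side is the gap of the simplified demapper discussed in~\cite{XWY}, which treats amplitude and phase separately and uses only $Y_{||}$ for the amplitude.

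We now define the constant. Let $\phi(y)=\pi^{-1/2}e^{-y^2}$ be the density of $W_I$. For a finite multiset $\mathcal Z\subset\mathbb R$, possibly empty, put $p_{\mathcal Z}=\sum_{x\in\mathcal Z}\phi(\cdot-x)$. For $v,T>0$ let
\[
F(\mathcal Z,v)=\int p_{\mathcal Z}\log\frac{ev}{p_{\mathcal Z}},\qquad
\Pi_T(v)=\frac1T\sup_{\mathcal Z\subset[0,T]}F(\mathcal Z,v),\qquad \Pi(v)=\inf_T\Pi_T(v),
\]
and
\begin{equation}\label{eq:Psi}
\psi(v)=v-\Pi(v),\qquad \Psi=\int_0^\infty\psi(v)\,\frac{dv}{v}.
\end{equation}
One may think of $\psi(v)$ as the least divergence per unit length between a sum of unit Gaussian pulses and the constant $v$. If $\mathcal Z$ has $n\ge1$ elements and $U$ is uniform on it, then
\begin{equation}\label{eq:F}
F(\mathcal Z,v)=n\left[\log(ev/n)+h(U+W_I)\right].
\end{equation}
For $n=1$ this equals $\log(v/v_0)$, where $v_0=1/(e\sqrt{\pi e})\approx0.1259$. The next lemma is proved in Appendix~\ref{app:Psi}.

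\begin{lemma}\label{lem:Psi}
The function $\Pi_T$ is finite and nondecreasing, and vanishes for $v\le v_0$. As $T\to\infty$, $\Pi_T(v)\to\Pi(v)\in[0,v]$. For all large $T$ and all $v$, we have $\Pi_T(v)\le2v$, and the supremum is attained with at most $3vT$ points. Moreover, $0.171<\Psi<0.283$.
\end{lemma}

\begin{theorem}\label{th:one}
Assume (\ref{eq:regime}), and put
\[
K^*=\frac{\Psi}{2\eps}\sqrt{\frac SL},\qquad N^*=L\sqrt{\frac S2}.
\]
Every product with $\Delta\le\eps$ has $K\ge(1-o(1))K^*$ and $N\ge(1-o(1))N^*$. There is a product-APSK with $\Delta\le\eps$, $K\sim K^*$ and $N\sim N^*$. If also $\eps S/\log S\to\infty$, it can be chosen so that the gap (\ref{eq:three}) is at most $\eps$.
\end{theorem}

\begin{theorem}\label{th:z}
Assume (\ref{eq:regime}) and fix $z\ge2$. The least size of a union of at most $z$ products with $\Delta\le\eps$ is asymptotic to $\Psi S\sqrt{L_z}/(2\eps)$. A union of $z$ product-APSKs attains this asymptotic size.
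\end{theorem}

\begin{theorem}\label{th:star}
Assume (\ref{eq:regime}). Every constellation with $\Delta\le\eps$ has $M\ge S/(2e^2\eps)$. There is a union of at most $\log^*(1/\eps)$ product-APSKs with $\Delta\le\eps$ and $M=O(S/\eps)$. Every union of products with $\Delta\le\eps$ and $M=O(S/\eps)$ has at least $\log^*(1/\eps)-O(1)$ of them.
\end{theorem}

Two sets of facts are used throughout. First, put
\[
\gamma=2\sqrt{L/S},\qquad b=4\sqrt L,
\]
so that $K^*=\Psi/(\eps\gamma)$ and $\gamma b\to0$. Direct calculation gives
\begin{equation}\label{eq:tail}
-(\log g)'(r)\sim\gamma,\qquad\int_r^\infty g\sim g(r)/\gamma\qquad\text{if }r^2\sim SL,
\end{equation}
and the same for $f$. When a radius is specified by a value of $f$ or $g$, we mean the root beyond the mode. A value of order $\eps\gamma$ gives $r^2\sim SL$. On $SL/3\le r^2\le2SL$ both logarithmic derivatives lie in $[-2\gamma,-\gamma/2]$, so there $f$ and $g$ change by a factor $1+o(1)$ over a distance $b$.

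Second, given $X=x$ we realize $Y$ as $Z_{1/2}$, where $Z$ is a standard planar Brownian motion started at $x$. For $x\ne0$, the skew-product representation~\cite[Sec.~7.2]{MP} states that, given the path $|Z|$, the phase $Y_\angle$ is distributed modulo $2\pi$ as
\begin{equation}\label{eq:skew}
\mathrm N(x_\angle,H),\qquad H=\int_0^{1/2}|Z_u|^{-2}du .
\end{equation}
The variable $W^*=\sup_{u\le1/2}|Z_u-x|$ satisfies $P(W^*>a)\le4e^{-a^2/2}$. In particular, $P(W^*>b)\le4\eps^8$.

\section{Lower Bounds}\label{sec:lower}

\subsection{The Amplitude Term}

Let the amplitude law be $\sum_qw_q\delta_{r_q}$, where ring $q$ has radius $r_q$ and mass $w_q>0$. Let $\kappa_r(y)=2ye^{-y^2-r^2}I_0(2ry)$ be the Rice density. For a set $\mathcal Q$ of rings, put
\[
p_{\mathcal Q}=\sum_{q\in\mathcal Q}w_q\kappa_{r_q},\qquad J(\mathcal Q)=\int p_{\mathcal Q}\log\frac{p_{\mathcal Q}}{eg}=D(p_{\mathcal Q}\|g)-1 .
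\]
Then $J\ge-1$, $J$ is superadditive over disjoint sets, and $A=1+J(\text{all rings})$. We bound $J$ on either side of a radius $a$ beyond the mode of $g$.

Suppose first that $\mathcal Q$ has $n$ rings of equal mass $w$, whose radii form a multiset $\mathcal Z\subset[a,\infty)$. Let $U$ be uniform on $\mathcal Z$ and $R=|U+W|$. Then
\[
J(\mathcal Q)=nw\left[\log(nw/e)-h(R)-\E\log g(R)\right].
\]
Given $U$, the variance of $R$ is at most $1/2$, as stated in~\cite{XWY}; this follows from the Gaussian Poincar\'e inequality, since $R$ is $1$-Lipschitz in $W$. Hence $h(R|U)\le h(W_I)$. Data processing gives $I(U;R)\le I(U;U+W_I)$, so $h(R)\le h(U+W_I)$. Since $\log g$ is concave and $\E R\ge a$, we also have $\E\log g(R)\le\log g(a)$. By (\ref{eq:F}),
\begin{equation}\label{eq:block}
J(\mathcal Q)\ge-wF\big(\mathcal Z,g(a)/w\big).
\end{equation}
In particular, a single ring beyond the mode satisfies
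\begin{equation}\label{eq:single}
J(\{q\})\ge w_q\log\frac{v_0w_q}{g(r_q)} .
\end{equation}

Suppose next that all radii in $\mathcal Q$ are at most $a$, with arbitrary masses. Let $\omega(y)$ equal $0$ for $y<a$, $1$ for $a\le y\le a+2$, and $a-y$ for $y>a+2$. Then
\[
\int\kappa_a\omega\ge P(W_I\ge0,|W|\le2)-\E\big[|W|1_{|W|>2}\big]\ge\frac{1-e^{-4}}2-3e^{-4}>0 .
\]
For $r\le a$, the ratio $\kappa_r/\kappa_a$ is nonincreasing, because $\log I_0(e^u)$ is convex in $u$. As $\omega$ changes sign only from positive to negative, $\int\kappa_r\omega\ge0$ as well. The inequality $p\log(p/(eg))\ge p\omega-ge^\omega$ now gives
\begin{equation}\label{eq:inner}
1+J(\mathcal Q)\ge1-\int ge^\omega\ge\int_a^\infty g-6g(a).
\end{equation}

\begin{lemma}\label{lem:amp}
Suppose that $A\le\eps$, and let $w$ be the smallest ring mass.
\begin{enumerate}
\item The rings beyond the mode with $w_q\ge eg(r_q)/v_0$ have total mass at most $\eps$.
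\item If every mass different from $w$ exceeds $\eps\gamma$ by a common factor that tends to infinity, then $A\ge\Psi w/\gamma-o(\eps)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For part 1, apply (\ref{eq:single}) to each ring in question and $J\ge-1$ to the set of the others.

For part 2, first take $g(a)=2\eps\gamma$. If $w\ge g(a)/v_0$, then every ring beyond $a$ has $J\ge0$, and (\ref{eq:inner}) and (\ref{eq:tail}) give $A\ge(2-o(1))\eps$, a contradiction. So $w=O(\eps\gamma)$. Passing to a subsequence, we may assume that $w/(\eps\gamma)$ converges. If the limit is zero there is nothing to prove.

Otherwise fix $V>v_0$ and $T$, and now take $g(a)=Vw$. Apply (\ref{eq:inner}) to the rings of radius less than $a$. Among the others, each ring of mass different from $w$ has $J\ge0$ by (\ref{eq:single}). The rings of mass $w$ in $[a+iT,a+(i+1)T)$ have $J\ge-wT\Pi_T(u_i)$ by (\ref{eq:block}), where $u_i=g(a+iT)/w$. Only indices with $u_i>v_0$ contribute, and for them $\log(u_i/u_{i+1})\sim\gamma T$ uniformly. The sum over $i$ is therefore a Riemann sum, and
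\[
\frac{\gamma A}{w}\ge V-\int_0^V\Pi_T(v)\frac{dv}v-o(1).
\]
Let $T\to\infty$, using Lemma~\ref{lem:Psi} and dominated convergence, and then let $V\to\infty$.
\end{IEEEproof}

A product has $w_q=1/K$ for all $q$. Hence (\ref{eq:gap}) and part 2 give the bound on $K$ in Theorem~\ref{th:one}.

\subsection{The Phase Term}

Let $\mathcal D_t=\{y:t\le|y|^2/(1+S)\le t+1\}$. The next lemma allows any dependence between amplitude and phase.

\begin{lemma}\label{lem:ray}
For each $\delta\in(0,1]$ there is a constant $c_\delta>0$ such that the following holds uniformly for $t\in[L/2,L]$. Let $p$ be the output density of a measure of mass at most one, carried by at most $N$ rays from the origin. If $\int_{\mathcal D_t}(\sqrt p-\sqrt G)^2\le5\eps$, then
\begin{equation}\label{eq:ray}
(1+\delta)^2N^2\ge2St\,(L-t-c_\delta).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\mu=\int_{\mathcal D_t}G=(1-e^{-1})e^{-t}$ and $n=\lfloor(1+\delta)N\rfloor$. We may assume $\mu>5\eps$ and $n^2\le StL$, since otherwise (\ref{eq:ray}) is immediate for $c_\delta\ge3$. The triangle inequality then gives $\int_{\mathcal D_t}p\le4\mu$.

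The polynomials of degree at most $n$ that vanish where the rays meet the unit circle form a space of dimension at least $n+1-N$. Take a basis $(P_i)$ of it that is orthonormal for the uniform law on the circle, and put
\[
\chi(\theta)=\frac1{n+1}\sum_i|P_i(e^{j\theta})|^2 .
\]
This trigonometric polynomial has degree at most $n$, vanishes on the rays, and has mean at least $\delta/2$. Also $0\le\chi\le1$, because the same sum over an orthonormal basis of all polynomials of degree at most $n$ equals $n+1$.

For real $s$, let $\chi_s=\exp(\frac s2\partial_\theta^2)\chi$, so that the $k$th Fourier coefficient is multiplied by $e^{-k^2s/2}$. Bernstein's inequality $\|\chi^{(k)}\|_\infty\le n^k$ gives
\begin{equation}\label{eq:bern}
\|\chi_s-\chi\|_\infty\le e^{n^2|s|/2}-1 .
\end{equation}
Put $\tau=1/(2|y|^2)$ and $\Gamma(y)=1_{\mathcal D_t}(y)\chi_{-\tau}(y_\angle)$. Then
\[
\int\Gamma G\ge\delta\mu/2,\qquad |\Gamma|\le\Lambda\triangleq e^{n^2/(4St)}\le\eps^{-1/4}.
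\]
For an input $x\neq0$ on one of the rays, (\ref{eq:skew}) gives
\[
\E\,\Gamma(Y)=\E\big[1_{\mathcal D_t}(Y)\chi_{H-\tau}(x_\angle)\big].
\]
The integrand is bounded by $\Lambda$, being an average of values of $\Gamma$. If $Y\in\mathcal D_t$ and $W^*\le b$, then $H/\tau=1+O(S^{-1/2})$. Since $n^2\tau\le L/2$, we get $n^2|H-\tau|=O(L/\sqrt S)\to0$. On this event the integrand is therefore $o(1)$, by (\ref{eq:bern}) and $\chi(x_\angle)=0$. The input $x=0$ reaches $\mathcal D_t$ only when $W^*>b$. Consequently $|\int\Gamma p|\le o(\mu)+4\eps^8\Lambda=o(\mu)$. By the Cauchy--Schwarz inequality,
\[
\delta\mu/4\le\int\Gamma\,(G-p)\le\Lambda\sqrt{5\eps}\cdot3\sqrt\mu .
\]
Thus $\Lambda^2\ge\delta^2\mu/(720\eps)$, and taking logarithms gives (\ref{eq:ray}).
\end{IEEEproof}

By (\ref{eq:gap}), the lemma applies to $p_Y$ whenever $\Delta\le\eps$. Taking $t=L/2$ and then $\delta\to0$ shows that every such constellation has at least $(1-o(1))N^*$ distinct phases. This completes the lower bounds in Theorem~\ref{th:one}.

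\subsection{Unions of Products}

Consider a union of products with $N_1,N_2,\dots$ phases, size $M$ and $\Delta\le\eps$. Each ring of the $i$th product has mass $N_i/M$. Given $t\in[L/2,L]$, call that product \emph{light} if $N_i/M<25\gamma e^{-t}$, and \emph{heavy} otherwise.

\begin{lemma}\label{lem:light}
The sum $N$ of the numbers $N_i$ over the light products satisfies (\ref{eq:ray}).
\end{lemma}

\begin{IEEEproof}
Let $a$ be the inner radius of $\mathcal D_t$. For $r\ge a-b$ we have $g(r)\le(1+o(1))\gamma e^{-t}$. Since $e/v_0<22$, part 1 of Lemma~\ref{lem:amp} shows that the rings of heavy products with radius at least $a-b$ have total mass at most $\eps$. A ring of smaller radius reaches $\mathcal D_t$ with probability at most $4\eps^8$. Let $p$ be the part of $p_Y$ due to the light products. As $(\sqrt{p_Y}-\sqrt p)^2\le p_Y-p$,
\[
\int_{\mathcal D_t}(\sqrt p-\sqrt G)^2\le2(\eps+4\eps^8)+2D(p_Y\|G)\le5\eps ,
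\]
and Lemma~\ref{lem:ray} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:z}]
We may assume $M=O(S\sqrt{L_z}/\eps)$. Order the products so that $N_1\ge\dots\ge N_z$, with $N_i=0$ for absent ones. Since $zN_1\ge(1-o(1))N^*$, we have $N_1\ge c\sqrt{SLL_1}$.

Suppose that $N_i\ge c\sqrt{SLL_i}$ for some $i<z$. Then
\begin{equation}\label{eq:heavy}
N_i/M\ge c'\eps\gamma\sqrt{L_i/L_z}.
\end{equation}
For $0<\delta<1/2$ take $t=L-(1/2-\delta)L_{i+1}$, so that $e^{-t}=\eps L_i^{1/2-\delta}$. Because $L_z\le\log L_i$, products $1,\dots,i$ are heavy. Lemma~\ref{lem:light}, followed by $\delta\to0$, gives
\[
N_{i+1}+\dots+N_z\ge(1-o(1))\sqrt{SLL_{i+1}} .
\]
So the hypothesis holds for $i+1$, with a new constant. By induction, $N_z\ge(1-o(1))\sqrt{SLL_z}$, and (\ref{eq:heavy}) holds for all $i<z$. Part 2 of Lemma~\ref{lem:amp} therefore applies with $w=N_z/M$. It gives $M\ge(1-o(1))K^*N_z$, which proves the bound.
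\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{th:star}]
For a set of constellation points with contribution $p$ to $p_Y$, consider $\int p\log(p/(eG))$. This functional is superadditive, and by data processing it is at least the value of $J$ for the corresponding radii. For a single point $x$ it is at least $-M^{-1}\log(\pi e^2MG(x))$. Choose $a$ with $\int_a^\infty g=2\eps$, so that $\pi G(x)\le2\eps/S$ for $|x|>a$. If $M<S/(2e^2\eps)$, each point beyond $a$ makes a nonnegative contribution. Then (\ref{eq:inner}) gives $\Delta\ge2\eps-6g(a)>\eps$. This proves the first claim.

Now take a union of products with $M=O(S/\eps)$, and order them so that $N_1\le N_2\le\cdots$. Put $x_i=4(N_1+\dots+N_i)^2/(SL)$ and $x_0=0$. As long as $t=L-x_i-c_1-1$ is at least $L/2$, Lemma~\ref{lem:light} with $\delta=1$ gives $4N^2\ge SL(x_i+1)$. So product $i+1$ exists and is light, whence
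\[
N_{i+1}<25M\gamma e^{-t}\le C\sqrt{SL}\,e^{x_i},\qquad x_{i+1}\le C'e^{2x_i}.
\]
For a large constant $C''$, the numbers $y_i=3x_i+C''$ thus satisfy $y_{i+1}\le e^{y_i}$. The argument continues until $x_i>L/2-c_1-1$, which takes at least $\log^*(1/\eps)-O(1)$ steps.
\end{IEEEproof}

\section{Product-APSK Constructions}\label{sec:upper}

We choose a real number $M_0$ and give a ring with $N_q$ phases the nominal mass $w_q=N_q/M_0$. We partition $[0,\infty)$ into intervals and place rings in them. The \emph{cost} of an interval $\mathcal I$ is
\[
D\Big(\sum\nolimits_{q\text{ placed in }\mathcal I}w_q\phi(\cdot-r_q)\,\Big\|\,(f1_{\mathcal I})*\phi\Big).
\]
An empty interval costs its $f$-mass. Let $A_0$ be the total cost, $M$ the actual size, and $m=M/M_0$. Subadditivity and data processing through $y\mapsto|y+jW_Q|$ give
\[
mA+m\log m-m+1=D\Big(\sum\nolimits_qw_q\kappa_{r_q}\Big\|g\Big)\le A_0 .
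\]
So if $A_0\to0$, then $M\sim M_0$ and $A\le(1+o(1))A_0$.

The power can be corrected afterwards. Let $S'$ be the actual power, and let $\tilde g$ be $g$ with $S'$ in place of $S$. Then $A=D(p_{Y_{||}}\|\tilde g)+D(\tilde g\|g)$, which forces $S'\sim S$. Fix a small $\delta>0$, run the construction for $(1+\delta)S$, and shrink the result by a factor $\rho<1$ to power exactly $S$. Shrinking does not increase the divergence from the Rayleigh law of matching power. To see this, give $X$ an independent uniform phase and apply data processing: $\rho X+W$ has the law of $\rho Y+\sqrt{1-\rho^2}\,W'$, with $W'$ an independent copy of $W$. Shrinking also improves the bound on $B$ below, and multiplies the bound on the cross term by at most $\rho^{-2}$. The counts of rings and phases change by factors $1+O(\delta)$. We may therefore use (\ref{eq:AB}) and (\ref{eq:three}), and it remains to bound their terms.

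\subsection{The Amplitude Term}

We use the following case of~\cite[Theorem 1.4]{Peled}. For each integer $s\ge2$ there is $n=n(s)$ such that every probability density on $[0,1]$ bounded by $2$ has the same first $s$ moments as the uniform law on some multiset of $n$ points of $[0,1]$.

\begin{lemma}\label{lem:cells}
Fix an integer $s\ge2$ and let $n=n(s)$. Let $0\le a'\le a$ with $a^2\sim SL$, and suppose $w=O(\eps\gamma L)$ and $w=O(f(a))$. Starting at $a'$, cut as many consecutive cells of $f$-mass $nw$ as fit in $[a',a]$. The last cell ends within $O(1)$ of $a$. One can place $n$ rings of mass $w$ in each cell at a total cost of at most
\[
C\,\frac{f(a)}\gamma\Big(\frac w{f(a)}\Big)^s,
\]
plus $o(\eps)$ if $a'<\sqrt{SL/2}$. The constant $C$ depends only on $s$.
\end{lemma}

\begin{IEEEproof}
For a cell $\mathcal I$ of length $\ell$ and any $\alpha\ge1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
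nw\,\ell^\alpha\le(nw)^\alpha\int_{\mathcal I}f^{1-\alpha}.
\end{equation}
In a cell contained in $[0,\sqrt{SL/2}]$, put all $n$ rings at one point $U$, drawn from $f$ restricted to the cell. The mean cost is
\[
nw\,I(U;U+W_I)\le\tfrac12nw\log(1+\ell^2/2)\le nw\,\ell^{3/2},
\]
so some point does at least as well. The integral of $f^{-1/2}$ over $[0,\sqrt{SL/2}]$ is $O(S^{3/4}L^{1/2}\eps^{-1/4})$. By (\ref{eq:jensen}), these cells cost $O(\eps^{5/4}L^3)=o(\eps)$ in total.

Since $nw=o(\sqrt\eps)$, the other cells and the uncovered remainder lie beyond $\sqrt{SL/3}$. The remainder thus has length at most $nw/f(a)$. If a cell there has $\ell>1$, any placement costs at most $nw\ell^2\le nw\ell^s$, by convexity and $D(\phi(\cdot-r)\|\phi(\cdot-r'))=(r-r')^2$. If $\ell\le1$, then $f$ varies by a factor less than $2$ on the cell, and we match $s$ moments. Translate the cell to $[0,\ell]$. By Taylor's theorem, the two normalized output densities differ by at most $2\ell^s\max_{0\le x\le1}|\phi^{(s)}(y-x)|$, and each is at least $\min_{0\le x\le1}\phi(y-x)$. Bounding $D$ by the $\chi^2$ divergence shows that the cost is at most $Cnw\ell^s$. Now sum (\ref{eq:jensen}) with $\alpha=s$, using $-(\log f)'\ge\gamma/2$.
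\end{IEEEproof}

\begin{lemma}\label{lem:edge}
Fix $\delta>0$ and $V>v_0$. Let $w=\Theta(\eps\gamma)$, and let $a'$ be beyond the mode with $f(a')\sim Vw$. One can place rings of mass $w$ in $[a',\infty)$ at a total cost of at most $(\Psi+\delta)w/\gamma$.
\end{lemma}

\begin{IEEEproof}
Put $\eta=\delta/(2V)$. By dominated convergence there is $T_0$ with
\[
-\E\log\big[(1_{[-T_0,T_0]}*\phi)(W_I)\big]\le\eta/9 .
\]
Take $T\ge6T_0/\eta$ large enough for Lemma~\ref{lem:Psi}. Starting at $a'$, cut blocks of length $T'=T+2T_0$ until $f$ drops below $v_0w$. In a block $\mathcal I$ let $v=\min_{\mathcal I}f/w$, and place the rings at a maximizer $\mathcal Z$ for $\Pi_T(v)$, translated to the middle part of length $T$. On the block, $vw\le f\le(1+o(1))vw$. Its cost divided by $w$ is therefore at most
\[
-F(\mathcal Z,v)+3vT\eta/9+(1+o(1))vT'\le T'[\psi(v)+\eta v],
\]
where we used $F(\mathcal Z,v)\ge T\Pi(v)\ge T'\Pi(v)-2T_0v$. The half-line after the last block is left empty, and costs $(v_0+o(1))w/\gamma$. Note that $v_0=\int_0^{v_0}\psi(v)\,dv/v$. By (\ref{eq:tail}), $\log v$ decreases by $(1+o(1))\gamma T'$ from block to block. Since $\Pi$ is monotone, the Riemann sums converge, and the total cost is at most $(\Psi+\eta V+o(1))w/\gamma$.
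\end{IEEEproof}

Both designs below consist of $z$ zones. Zone $i$ starts where zone $i-1$ ended, or at $0$ if $i=1$, and is filled by Lemma~\ref{lem:cells} with $a=a_i$. All its rings carry the same $N_i$-PSK and have mass $w_i=N_i/M_0$, so each zone is a product-APSK.

\emph{Design 1 (fixed $z\ge1$).} Take
\[
N_1=\lceil(1+\delta)N^*\rceil,\qquad N_i=\big\lceil(1+2\delta)\sqrt{SLL_i}\,\big\rceil\quad(2\le i\le z),\qquad M_0=\frac{(\Psi+3\delta)N_z}{\eps\gamma}.
\]
Then $w_z=\eps\gamma/(\Psi+3\delta)$ and $w_i=O(\eps\gamma\sqrt{L_i})$. Fix an integer $s\ge2+1/\delta$. For $i<z$, define $a_i$ by $e^{-a_i^2/S}=\eps L_i^{1/2+\delta}$. Zone $i$ then costs $O(\eps L_i^{1/2+\delta-s\delta})+o(\eps)=o(\eps)$. Define $a_z$ by $f(a_z)=Vw_z$, with $V>v_0$ so large that $CV^{1-s}\le\delta$. Complete zone $z$ by Lemma~\ref{lem:edge}. Altogether,
\begin{equation}\label{eq:A1}
A_0\le\Big(\frac{\Psi+2\delta}{\Psi+3\delta}+o(1)\Big)\eps .
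\end{equation}

\emph{Design 2.} Let $z=\log^*(1/\eps)-1$. Then $1<L_z\le e$ and $L_{i-1}\ge2L_i$, so $\sum_{i\le z}1/L_i\le2$. Take
\[
N_i=\lceil L_i\sqrt{SL}\,\rceil,\qquad M_0=S/\eps,\qquad e^{-a_i^2/S}=\eps L_i^3,\qquad s=2 .
\]
Here $w_i\le\eps\gamma L_i$ and $f(a_i)\sim\eps\gamma L_i^3$, uniformly in $i$. Zone $i$ costs $O(\eps/L_i)$, with an extra $o(\eps)$ for $i=1$ only. The half-line after zone $z$ is left empty, at cost $O(\eps)$. Hence $A_0=O(\eps)$.

In both designs, an interval carries at most three times its $f$-mass. Also, $e^{-r^2/S}$ varies by a factor $1+o(1)$ over each occupied interval: blocks have bounded length, and a cell of zone $i$ has mass $O(f(a_i))=o(e^{-a_i^2/S})$. Therefore
\begin{equation}\label{eq:radii}
\max_qr_q^2\le(1+o(1))SL,\qquad P(X_{||}\ge r)\le4e^{-r^2/S}\quad\text{for all }r\ge0 .
\end{equation}

\subsection{The Phase Term}

\begin{lemma}\label{lem:psk}
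If $r^2\le2SL$ and $N^2\ge SL$, then
\[
\varphi_N(r)\le C\exp\Big(-\frac{N^2}{2(r+b)^2}\Big)+C\eps^4 .
\]
\end{lemma}

\begin{IEEEproof}
We have $\varphi_N(0)=0$. For $r>0$, conditioning on the whole path $|Z|$ can only lower the entropy of $Y_\angle$. By (\ref{eq:skew}), the conditional law has Fourier coefficients of modulus $e^{-k^2N^2H/2}$ at the frequencies $kN$, and no others. Its divergence from the uniform law is at most its $\chi^2$ divergence, which is
\[
2\sum_{k\ge1}e^{-k^2N^2H}\le\frac2{e^x-1},\qquad x=\frac{N^2}{2(r+W^*)^2}\le N^2H .
\]
If $W^*\le b$, then $x\ge1/5$ and the bound is at most $Ce^{-x}$. If $W^*>b$, it is at most $2/x\le C(1+W^*)^2$. By the Cauchy--Schwarz inequality, that event contributes $O(\eps^4)$.
\end{IEEEproof}

The second term of the lemma adds $O(\eps^4)$ to $B$ in total, so we track only the first. In zone 1, group the rings by $k=\lfloor r^2/S\rfloor\le2L$. Then $(r+b)^2\le S(k+2)$ by (\ref{eq:regime}). For any $N_1\ge(1+\delta)N^*$, (\ref{eq:radii}) and the inequality of arithmetic and geometric means bound the contribution of this zone by
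\begin{equation}\label{eq:B1}
C\sum_{k\le2L}\exp\Big(-k-\frac{N_1^2}{2S(k+2)}\Big)\le C'Le^{-N_1\sqrt{2/S}}\le C'L\eps^{1+\delta}=o(\eps).
\end{equation}
A zone $i\ge2$ starts within $O(1)$ of $a_{i-1}$. By (\ref{eq:radii}) it contributes at most
\[
C\exp\Big(-\frac{a_{i-1}^2}S-(1-o(1))\frac{N_i^2}{2SL}\Big).
\]
In Design 1 this is $O(\eps L_{i-1}^{-\delta})$, so $B=o(\eps)$. With (\ref{eq:AB}) and (\ref{eq:A1}), we get $\Delta<\eps$ and $M\sim(1+3\delta/\Psi)K^*N_z$. Letting $\delta\to0$ slowly proves Theorem~\ref{th:z} and, for $z=1$, the existence statement of Theorem~\ref{th:one}.

In Design 2 the contribution is $O(\eps e^{3L_i-L_i^2/3})=O(\eps/L_i)$. Hence $\Delta\le C\eps$ and $M=O(S/\eps)$. Replacing $\eps$ by $\eps/C$ adds at most one zone, and completes the proof of Theorem~\ref{th:star}.

\subsection{The Cross Term}

\begin{lemma}\label{lem:cross}
Every product-APSK satisfies $I(X_{||};X_\angle|Y)\le C\,\E\min\{1,X_{||}^{-2}\}$, with $C$ an absolute constant.
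\end{lemma}

\begin{IEEEproof}
Fix $y$. For the phases $\theta_k$, put $u_k=1-\cos(\theta_k-y_\angle)$, and let $\pi_\xi$ be the law proportional to $e^{-\xi u_k}$. Given $X_{||}=r$ and $Y=y$, the phase has law $\pi_\beta$ with $\beta=2r|y|$. Put $\beta'=2|y|^2$. Since $\pi_{\beta'}$ depends only on $y$, the cross term is at most the mean of
\[
D(\pi_\beta\|\pi_{\beta'})=\int_\beta^{\beta'}(\beta'-\xi)\,\mathrm{Var}_{\pi_\xi}(u)\,d\xi .
\]
The variance is at most $1$. So the divergence is at most $2|y|^2(|y|-r)^2$, whose mean is bounded for $r\le1$. Appendix~\ref{app:var} shows that the variance is also at most $C/\xi^2$, which gives the bound
\[
C\big(|y|/r-1-\log(|y|/r)\big).
\]
Now $\E|r+W|\le\sqrt{r^2+1}$, and $\E\log|r+W|\ge\log r$ by subharmonicity. The mean of this bound is therefore at most $C/(2r^2)$.
\end{IEEEproof}

In Design 1 with $z=1$, we have $P(X_{||}\le r)\le2(r^2/S+nw_1)$ for $r\le\sqrt S$. Hence the cross term is at most
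\[
C\int_1^\infty2r^{-3}P(X_{||}\le r)\,dr=O\Big(\frac{\log S}S+\eps\gamma\Big).
\]
This is $o(\eps)$ when $\eps S/\log S\to\infty$. By (\ref{eq:three}), the proof of Theorem~\ref{th:one} is complete.

\section{Comparison with Existing Designs}\label{sec:comp}

\subsection{Results for QAM Inputs}

A non-uniform QAM is a Cartesian product of two real multisets, of sizes $K_I$ and $K_Q$.

\begin{proposition}
Under (\ref{eq:regime}), among non-uniform QAMs with $\Delta\le\eps$, the least size is asymptotic to $16(K^*)^2$, and the least value of $K_I+K_Q$ is asymptotic to $8K^*$.
\end{proposition}

\begin{IEEEproof}
Here $D(p_Y\|G)=A_I+A_Q$ is a sum of two one-dimensional divergences. In the arguments for the amplitude term, replace $\kappa_r$ by $\phi(\cdot-r)$, and replace $f$ and $g$ by the densities of $\mathrm N(0,S/2)$ and $\mathrm N(0,(1+S)/2)$. On each of the two tails, (\ref{eq:tail}) and the facts following it still hold, and so do (\ref{eq:block}) and (\ref{eq:single}). For levels in $[-a,a]$, the test function $\omega(y)+\omega(-y)$ gives (\ref{eq:inner}) with its right side doubled. The proof of Lemma~\ref{lem:amp} thus yields $A_I\ge2\Psi/(\gamma K_I)-o(\eps)$, and likewise for $A_Q$. Consequently
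\[
\frac1{K_I}+\frac1{K_Q}\le\frac{1+o(1)}{2K^*},
\]
which implies both lower bounds.

The proofs of Lemmas~\ref{lem:cells} and~\ref{lem:edge} use only these tail facts and the stated bound on $\int f^{-1/2}$, which also holds for the Gaussian density. Apply them to each half-line, as in Design 1 with $z=1$, but with $w=\eps\gamma/(4\Psi+12\delta)$. This gives $(1+o(1))/w$ levels at a cost of at most $2(\Psi+2\delta)w/\gamma+o(\eps)$. Use these levels on both axes, correct the power as before, and let $\delta\to0$. Then $\Delta\le\eps$ and $K_I=K_Q\sim4K^*$.
\end{IEEEproof}

\subsection{Results for the Original Product-APSK}

Under the rule $N=4K$ of~\cite{XWY}, Theorem~\ref{th:one} still requires $K\ge(1-o(1))K^*$. This many rings suffice by (\ref{eq:B1}), because $N^*/K^*=O(\eps L^{3/2})\to0$. So with the best radii the least size is asymptotic to $4(K^*)^2$, a quarter of that of QAM. The count $K+N$, which measures demapper complexity in~\cite{XWY}, is then asymptotic to $5K^*$. Its minimum over all products is asymptotic to $K^*$, one eighth of the minimum for QAM.

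The radii of~\cite{XWY} are $r_q^2=-\tilde S\log(1-(q+1/2)/K)$, for $0\le q<K$. Power $S$ corresponds to $\tilde S/S=1+O(\log K/K)$. These radii are not asymptotically optimal. To see this, suppose $\Delta\le\eps$ and $K=\Theta(K^*)$. There are $Ke^{-r^2/\tilde S}+O(1)$ rings beyond $r$. So for fixed $v>0$, the number $n(v)$ of rings beyond the mode with $Kg(r_q)\le v$ is asymptotic to $v/\gamma$. In the proof of Lemma~\ref{lem:amp}, apply (\ref{eq:single}) separately to the $n(v_0)$ outermost rings. By Fatou's lemma, this adds
\[
\frac1K\sum\log\frac{v_0}{Kg(r_q)}=\frac1K\int_0^{v_0}n(v)\frac{dv}v\ge\frac{v_0-o(1)}{K\gamma}
\]
to the lower bound on $A$. With these radii, therefore, $K\ge(1+v_0/\Psi-o(1))K^*>1.44K^*$, whatever the number of phases.

\section{Conclusions}\label{sec:con}

For equiprobable inputs in the regime (\ref{eq:regime}), we have found the asymptotically least numbers of rings and phases of a constellation with independent amplitude and phase. Product-APSK attains both at once, and needs far fewer points than any non-uniform QAM. Independence nevertheless costs a factor of order $\sqrt{\log(1/\eps)}$ in size. Each further product in a union adds one logarithm under the root, and $\log^*(1/\eps)+O(1)$ products are needed to make the factor bounded.

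The constant $\Psi$ is characterized and bounded here, but not evaluated. The results concern symbol-level mutual information and arbitrary integer sizes. They do not address bitwise demapping, a fixed SNR, or the ranking of small constellations.

\appendices

\section{Proof of Lemma~\ref{lem:Psi}}\label{app:Psi}

Since $h(U+W_I)\le\log n+h(W_I)$, (\ref{eq:F}) gives $F\le n\log(v/v_0)$. So $\Pi_T(v)=0$ for $v\le v_0$. Monotonicity in $v$ is clear. For $\mathcal Z\subset[0,T]$, comparison with the density proportional to $\exp(-\mathrm{dist}(y,[0,T])/\sqrt T)$ gives $h(U+W_I)\le\log T^+$, where $T^+=(T+2\sqrt T)e^{1/\sqrt T}$. Hence
\begin{equation}\label{eq:Fup}
F\le n\log(evT^+/n)\le vT^+ .
\end{equation}
In particular, $F<0$ for $n>evT^+$. By continuity and compactness, the supremum is attained with $n\le evT^+$.

Splitting $\mathcal Z$ into two parts can only increase the sum of the values of $F$. Thus $T\Pi_T(v)$ is subadditive in $T$. It is also nondecreasing in $T$, so Fekete's lemma gives $\Pi_T\to\Pi$. As $T^+/T\to1$, all claims follow except the bounds on $\Psi$.

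For the lower bound, let $v_0\le v\le ev_0$. We claim that $F\le ev_0T^+\log(v/v_0)$. For $n\le ev_0T^+$ this follows from $F\le n\log(v/v_0)$. For larger $n$ it follows from (\ref{eq:Fup}), whose middle term decreases for $n\ge vT^+$. So $\Pi(v)\le ev_0\log(v/v_0)$, and
\[
\Psi\ge\int_0^{ev_0}\psi(v)\frac{dv}v\ge\frac{ev_0}2=\frac1{2\sqrt{\pi e}}>0.171 .
\]

For the upper bound, take $\mathcal Z=[0,T]\cap v^{-1}\mathbb Z$. Jensen's inequality for each pulse and Poisson summation give
\[
\int p_{\mathcal Z}\log p_{\mathcal Z}\le n\log\sum_{k\in\mathbb Z}(\phi*\phi)(k/v)=n\log(v\vartheta),
\]
where $\vartheta=\sum_{k\in\mathbb Z}x^{k^2}$ and $x=e^{-2\pi^2v^2}$. Letting $T\to\infty$ yields $\psi(v)\le v\log\vartheta$. If $x\le1/2$, then $\vartheta\le1+2x+2x^2\le e^{2x}$. Since always $\psi(v)\le v$,
\[
\Psi\le\int_0^\infty\min\{1,2e^{-2\pi^2v^2}\}\,dv=\sqrt{\frac{\log2}{2\pi^2}}+\frac{\mathrm{erfc}(\sqrt{\log2})}{\sqrt{2\pi}}<0.283 .
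\]

\section{Proof of $\mathrm{Var}_{\pi_\xi}(u)\le C/\xi^2$}\label{app:var}

Order the $N$ phases by their angular distances $d_0\le\dots\le d_{N-1}$ from $y_\angle$. Then $k\pi/N\le d_k\le(k+1)\pi/N$. Put $x_k=\xi(u_k-u_0)\ge0$. From
\[
2\sin^2\frac{d_k-d_0}2\le\cos d_0-\cos d_k\le\frac{d_k^2}2
\]
we obtain $2\xi(k-1)^2/N^2\le x_k\le5\xi(k+1)^2/N^2$ for $k\ge1$, while $x_0=0$. With $m=\min\{N,1+N/\sqrt\xi\}$, it follows that
\[
\sum_ke^{-x_k}\ge cm,\qquad\sum_kx_k^2e^{-x_k}\le C\sum_ke^{-x_k/2}\le C'm .
\]
Hence $\xi^2\,\mathrm{Var}_{\pi_\xi}(u)\le\sum_kx_k^2e^{-x_k}\big/\sum_ke^{-x_k}\le C'/c$.

\end{document}
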